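\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ER}{\mathrm{ER}}

\begin{document}

\title{A Degree-Independent Computation--Communication Trade-off for PageRank and Polynomial Graph Analytics with Long Vertex States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coded computing reduces the communication in distributed graph processing by storing each vertex at $r$ of $K$ servers. The trade-off of Prakash, Reisizadeh, Pedarsani and Avestimehr charges about $d/r$ values per vertex on a random graph of average degree $d$. Its converse treats the values on the edges as independent, which they are not in PageRank. We determine the order of the trade-off for the PageRank update itself. We assume that the servers know the graph, that vertex states are long (vectors or high-precision integers), and that $K$ and $r$ are fixed while the graph grows. For every graph, and indeed for every linear map with one output per vertex, one round of broadcasts of total size $O((\log r)/r)$ states per vertex suffices. For $2\le r\le K/2$, this is optimal up to an absolute constant on Erd\H{o}s--R\'enyi graphs with diverging average degree and edge probability at most $1/2$, even among interactive nonlinear schemes with graph-dependent allocation. The scheme computes on coded messages without decoding them, and it extends, in two rounds, to polynomial maps over finite fields. For a single polynomial of bounded degree, the load per vertex decays exponentially in $r$. A quadratic edge statistic on the same random graphs has optimal load $2^{-\Theta(r)}$ for large $r$ and $K\ge 2r^2$. As a by-product, we disprove the rigidity amplification conjecture of Mittal and Raz.
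\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{arge} graphs are processed by dividing their vertices among servers. In systems such as Pregel \cite{pregel}, each vertex holds a state and updates it from the states of its neighbors. When the graph has no small cuts, most neighbors live on other servers, and exchanging their data becomes a main cost of the computation.

Prakash, Reisizadeh, Pedarsani and Avestimehr \cite{prakash} showed how to reduce this cost by coding. Following Coded Distributed Computing (CDC) \cite{cdc}, they store each vertex at $r$ of the $K$ servers and use the copies to form multicast messages. On an Erd\H{o}s--R\'enyi graph with $n$ vertices and edge probability $p$, their scheme sends asymptotically
\begin{equation}\label{eq:old}
\frac{np}{r}\Big(1-\frac rK\Big)
\end{equation}
intermediate values per vertex. They prove that this is optimal for allocations that do not depend on the graph, provided that the intermediate values are independent and each must be delivered to its Reducer.

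PageRank, their main application, meets neither condition. A vertex sends the same number along all its edges, and a Reducer needs only a sum. Broadcasting every state once costs one value per vertex, which is far below \eqref{eq:old} when the degree is large. On such graphs, any scheme that delivers the intermediate values costs at least $1-r/K-o(1)$ per vertex (Remark~\ref{rem:deliver}), so it gains almost nothing from redundancy when $r\ll K$. The question behind \cite{prakash} therefore remains: how much communication does redundancy save when the goal is to compute the PageRank update?

We answer this question up to a constant factor, when the servers know the graph and the vertex states are long. For fixed $2\le r\le K/2$, the optimal number of states sent per vertex is
\begin{equation}\label{eq:new}
\Theta\Big(\frac{\log r}{r}\Big)
\end{equation}
on Erd\H{o}s--R\'enyi graphs with $np\to\infty$ and $p\le 1/2$. The constants depend on neither the degree nor $K$. The upper bound holds for every large graph and every choice of edge weights. The lower bound allows graph-dependent allocation, nonlinear codes and any number of rounds. Thus nearly all of the gain $r$ is available on top of the saving from sending one value per vertex, and a logarithmic factor is necessarily lost.

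The main idea is to leave coded messages undecoded. In CDC, a sum of packets is useful to a server that knows all but one of the terms, which limits the sum to about $r$ terms. We address each term to a team of servers whose members know the other terms only collectively. A sum can then have exponentially many terms. The members of a team cannot in general decode, but they hold additive shares of their packet, and they can apply a linear map to those shares. The resulting shares of the outputs are compressed and sent to the Reducers by CDC.

The shares can also be multiplied, so the scheme evaluates polynomial maps over finite fields. If the degree is bounded and there are few outputs, the load per vertex is exponentially small in $r$. We prove an exponential lower bound for a quadratic statistic of the graph when $K\ge2r^2$.

These results are information-theoretic. The state length that we use is independent of $n$ for vector states, but it can be as large as $2r^2K^r$.

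\medskip
\noindent\textbf{Related Work.}
The gain $r$ for independent intermediate values originates in coded caching \cite{man} and CDC \cite{cdc}. Random connectivity between Mappers and Reducers is studied in \cite{prakash,ssf}. Compressed CDC \cite{ccdc} and CAMR \cite{camr} combine coding with the addition of intermediate values. The load in \cite{ccdc} is $(1-r/K)(1+1/r)$ per output, which does not vanish as $r$ grows with $r\le K/2$.

The closest result on linear maps is due to Yao and Jafar \cite{yj}. They consider a central sender and users whose demands and side information are generic linear combinations of the data over a large extension field. In our parameters, their broadcast cost is $1/(r+1)$ per vertex. Their theorem does not cover a prescribed matrix, uncoded storage or distributed senders. Our converse shows that this cost is unattainable for large $r$ when whole vertex states are stored. Broadcasting for a batch of inputs is also related to matrix rigidity \cite{valiant} and block rigidity \cite{mr}; see Corollary~\ref{cor:mr}.

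Our scheme uses three known ingredients. The sums in its first stage are a thinned version of those in the multi-access caching scheme of Muralidhar, Katyal and Rajan \cite{mkr}, where a user reads several caches and decodes. The second stage evaluates a polynomial on replicated shares \cite{isn}, using an observation that appears in \cite{hg}, and compresses the result with an MDS code. This is the homomorphic secret sharing construction of Fosli, Ishai, Kolobov and Wootters \cite{fikw}, and similar compression is used in gradient coding \cite{ya}. The third stage is the CDC Shuffle. What is new is that the multi-access sums create the replicated shares from ordinary storage at exponentially small cost, and that this can be arranged to leave enough redundancy for the third stage.

\medskip
\noindent\textbf{Notation.}
We write $[n]=\{1,\dots,n\}$, and $\F$ is a finite field with $q$ elements. For a sequence $\pi$ and a set $C$ of its positions, $\pi_C$ is the subsequence on $C$ and $\pi_{\bar C}$ is the subsequence on the other positions. The sequence with position $u$ deleted is $\pi_{-u}$. The submatrix of $W$ with rows $I$ and columns $J$ is $W_{I,J}$. The constant in a term $O(1/n)$ depends only on $K$ and $r$. ``With high probability'' means with probability tending to $1$ as $n\to\infty$.

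\section{Problem Setting}\label{sec:setting}

We use the network and the storage constraint of \cite{prakash}. We require the servers to obtain their outputs, but not the individual intermediate values.

\subsection{Computation Model}

Let $G=([n],\mathcal E)$ be an undirected graph with adjacency matrix $W_G$. A \emph{job over $\F$} is a map $\Phi=(\phi_1,\dots,\phi_m):\F^n\to\F^m$, which may depend on $G$. Vertex $j$ has a \emph{state} $x_j\in\F^T$. For $t\in[T]$, the $t$th symbols of all the states form the \emph{slice} $x^{(t)}\in\F^n$. The outputs are
\[
y_i=\big(\phi_i(x^{(1)}),\dots,\phi_i(x^{(T)})\big),\qquad i\in[m].
\]
The job has \emph{degree at most $\delta$} if every $\phi_i$ is a polynomial of total degree at most $\delta$. It is \emph{linear} if $\Phi(x)=Wx$ for a matrix $W$.

We also consider \emph{linear jobs over the integers}. Here $W$ is an integer matrix, each state is an integer $0\le x_j<2^T$, and the outputs are the exact sums $y_i=\sum_jW_{ij}x_j$. A \emph{symbol} means an element of $\F$ in the first case and a bit in the second. In both cases a state consists of $T$ symbols.

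\begin{example}[PageRank]\label{ex:pr}
The new rank of vertex $i$ is a fixed affine function of $\sum_{j:\{i,j\}\in\mathcal E}\Pi(j)/\deg(j)$, where $\Pi$ is the current rank vector. Let $x_j$ be the $T$-bit fixed-point representation of $\Pi(j)/\deg(j)$. The update is then the linear job with matrix $W_G$. We call this the \emph{PageRank job}, with the states regarded as arbitrary. We use the same name for its version over $\F$, which sums vectors over neighborhoods.
\end{example}

\begin{example}[Edge statistic]\label{ex:edge}
The \emph{edge statistic} is the job over $\F$ with the single output
\[
\phi(x)=\sum_{\{i,j\}\in\mathcal E}x_ix_j .
\]
It has degree at most two. If a slice is the indicator vector of a vertex set, then $\phi$ counts the edges inside that set, modulo the characteristic of $\F$.
\end{example}

\subsection{Distributed Implementation}

There are $K$ servers on a shared broadcast link, and $K$ divides $n$. All servers know $G$ and $\Phi$.

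\begin{definition}[Allocation]
Let $r\in[K]$. An allocation with \emph{computation load} $r$ consists of sets $\cM_1,\dots,\cM_K$ that cover $[n]$, with $|\cM_k|\le rn/K$, and a partition $\cR_1,\dots,\cR_K$ of $[m]$ into parts whose sizes differ by at most one. Server $k$ stores the whole state $x_j$ of every $j\in\cM_k$, and it must obtain $y_i$ for every $i\in\cR_k$.
\end{definition}

A \emph{Shuffle} is a sequence of broadcasts whose senders and lengths are fixed in advance. Each message is a function of the states stored at its sender and of the earlier messages. At the end, each server must determine its outputs from its stored states and the messages, for all values of the states. A Shuffle has \emph{one round} if no message depends on another, as in \cite{prakash}. It has \emph{two rounds} if its messages can be divided into two groups that depend, respectively, on no messages and only on the first group.

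\begin{definition}[Communication load]
A Shuffle that broadcasts $c$ symbols in total has load $L=c/(nT)$.
\end{definition}

Thus $L$ counts states sent per vertex. It is $n$ times the load as normalized in \cite{prakash}. Broadcasting all the states gives $L=1$.

\subsection{Problem Formulation}

Let $L_\Phi^*(r,T)$ be the least load over all allocations with computation load $r$ and all Shuffles. Both may depend on $G$ and $\Phi$. Our goal is to determine
\[
L^*_\Phi(r)=\limsup_{T\to\infty}L^*_\Phi(r,T)
\]
when $K$ and $r$ are fixed and $n$ is large. Our lower bounds hold for every $T$.

\section{Main Results}\label{sec:results}

In the Erd\H{o}s--R\'enyi model $\ER(n,p)$, each pair of vertices is joined independently with probability $p$. Our first theorem gives the order of the trade-off for PageRank.

\begin{theorem}\label{thm:pr}
Fix $K$ and $r\in[K]$, and work over a fixed finite field or over the integers.
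\begin{enumerate}
\item[(a)] There is an absolute constant $r_0$ such that, if $r\ge r_0$, every linear job with $m=n$ satisfies
\[
L_\Phi^*(r)\le \frac{13\ln r}{r}+O(1/n).
\]
This is achieved in one round, with an allocation that depends only on the vertex labels.
\item[(b)] Let $2\le r\le K/2$, and let $G$ be drawn from $\ER(n,p)$ with $p\le1/2$ and $np\to\infty$. With high probability, the PageRank job satisfies
\[
\inf_{T\ge1}L_\Phi^*(r,T)\ge\frac{\ln r}{4r}-o(1).
\]
For each $\varepsilon\in(0,1)$, the constant $1/4$ can be replaced by $1-\varepsilon$ if $r$ and $K/r$ are large enough in terms of $\varepsilon$.
\end{enumerate}
\end{theorem}

Since $L=1$ is always achievable, Theorem~\ref{thm:pr} proves \eqref{eq:new} for all $2\le r\le K/2$. When $r$ and $K/r$ are large, the ratio between the bounds approaches $13$.

\begin{remark}\label{rem:deliver}
On the graphs of Theorem~\ref{thm:pr}(b), suppose that each server is required to learn the states of all neighbors of its Reduce vertices. Then the load is at least $1-r/K-o(1)$ with high probability, as we show in Section~\ref{sec:converse}. So for $r\le K/2$, no scheme that delivers the intermediate values of PageRank gains more than a factor $2+o(1)$ over broadcasting the states.
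\end{remark}

\begin{remark}
Part (a) allows dense matrices. Several iterations of a linear update form one linear job, so their final result costs a single Shuffle. Each output is delivered to one server, and the bound does not include copying it to $r$ servers afterwards.
\end{remark}

\begin{remark}
The factor $\log r$ is the price of storing data by vertex. If the slices could be placed separately, one could store each slice in full at $r$ servers, evaluate it there, and deliver the outputs by CDC with load at most $1/r$.
\end{remark}

Our second theorem covers nonlinear jobs and separates the cost of the inputs from the cost of the outputs.

\begin{theorem}\label{thm:poly}
Fix $K$ and $r\in[K]$, and let $\Phi:\F^n\to\F^m$ be a job over any finite field.
\begin{enumerate}
\item[(a)] If $\Phi$ has degree at most $\delta\ge1$, and $b,g$ are positive integers with $30\delta^2bg\le r$, then
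\[
L_\Phi^*(r)\le e^{-b}+\frac{2m}{gn}+O(1/n).
\]
\item[(b)] If $r\ge2$, then with no restriction on the degree,
\[
L_\Phi^*(r)\le\frac{1+m/n}{\lfloor\sqrt{r-1}\rfloor}+O(1/n).
\]
\end{enumerate}
Each bound is achieved in two rounds whenever $T$ is a multiple of an integer $T_0\le2r^2K^r$ that depends only on $K$, $r$ and the chosen parameters $\delta,b,g$.
\end{theorem}

With $m=n$ and $b=\lceil\ln r\rceil$, part (a) gives load $O(\delta^2(\log r)/r)$. With $m=o(n)$ and $g=1$, it gives load $e^{-\lfloor r/(30\delta^2)\rfloor}+o(1)$. The next theorem shows that faster than exponential decay is impossible in general.

\begin{theorem}\label{thm:edge}
Fix a finite field, $r\ge1$ and $K\ge2r^2$. Let $G$ be drawn from $\ER(n,p)$ with $p\le1/2$ and $np\to\infty$. With high probability, the edge statistic satisfies
\[
2^{-4r-1}-o(1)\le L_\Phi^*(r)\le e^{-\lfloor r/120\rfloor}+o(1).
\]
\end{theorem}

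\begin{remark}\label{rem:memory}
The computation load limits the states that a server stores, but not its knowledge of the graph. That knowledge can be traded against communication. Split the servers into $P$ equal pools, where $P$ divides $K$ and $P\le r/(30b)$ with $b=\lceil\ln r\rceil\ge1$. Let each pool compute its own $n/P$ outputs of a linear job by Theorem~\ref{thm:poly}(a), with computation load $\lfloor r/P\rfloor$ and $g=\lfloor r/(30bP)\rfloor$. A server then uses only $n/P$ rows of the matrix. As $n\to\infty$, the total load is at most $Pe^{-b}+2/g=O(P(\log r)/r)$.
\end{remark}

\begin{remark}
Linear schemes cannot achieve Theorem~\ref{thm:pr}(a) for all matrices with $T=1$. A linear scheme of load $L$ with $T=1$ writes $W$ as a matrix of rank at most $Ln$ plus a matrix with at most $rn/K$ nonzero entries per row. There are matrices for which this is impossible when $L$ and $r/K$ are small constants \cite{valiant}.
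\end{remark}

Mittal and Raz \cite{mr} conjectured that this kind of obstruction persists for every $T$. For $f:\F_2^n\to\F_2^n$, let $f^{\otimes T}$ apply $f$ to each of $T$ slices. They call $f^{\otimes T}$ \emph{$(\rho,\sigma)$-block-rigid} if there is no set of at least $2^{nT-\rho}$ inputs on which each output $y_i$ is a function of some $\sigma$ fixed states. They call $f$ \emph{$(\rho,\sigma)$-rigid} if this holds with $T=1$. Their Conjecture~1 asserts that, for an absolute constant $c>0$, if $f$ is $(\rho,\sigma)$-rigid, then $f^{\otimes T}$ is $(cT\rho,c\sigma)$-block-rigid for all $T$.

\begin{corollary}\label{cor:mr}
For every $\varepsilon\in(0,1)$ there are integers $K$ and $T$ such that, for all large $n$ divisible by $K$ and all $f:\F_2^n\to\F_2^n$, the map $f^{\otimes T}$ is not $(\varepsilon nT,\varepsilon n)$-block-rigid. Hence Conjecture~1 of \cite{mr} is false.
\end{corollary}

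The proof uses only Theorem~\ref{thm:poly}(b) and is given in Appendix~\ref{app:mr}.

\section{Proposed Scheme and Proofs of Achievability}\label{sec:scheme}

All our upper bounds come from one scheme, which takes a family of sets with bounded intersections as its parameter.

\begin{proposition}\label{prop:scheme}
Let $1\le s\le w$, $g\ge1$, $a\ge0$ and $\delta\ge1$ be integers with
\[
1+wg\le r\qquad\text{and}\qquad h:=s-\delta a\ge1 .
\]
Let $\cC$ be a nonempty family of $s$-subsets of $[s+w]$, any two of which share at most $a$ elements. Put $T_0=K^{gs}hsg(g+1)$. If $T_0$ divides $T$, then every job $\Phi:\F^n\to\F^m$ of degree at most $\delta$ has a two-round Shuffle with load at most
\begin{equation}\label{eq:load}
\frac1{|\cC|}+\frac{s}{hg}\cdot\frac mn+\frac{(4K)^r+rK}{n}.
\end{equation}
The allocation depends only on the labels of the vertices and outputs. For a linear job, one round suffices.
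\end{proposition}

Since $h\le s$ and $sg\le wg<r$, we have $T_0\le2r^2K^r$. Other values of $T$ are handled by appending fewer than $T_0$ zero slices. Hence \eqref{eq:load} also bounds $L^*_\Phi(r)$.

\subsection{Proposed Scheme}

We begin with a small instance of the first stage.

\begin{example}
Consider four storage locations and six packets $P_{12},P_{13},\dots,P_{34}$. Packet $P_{ij}$ is stored at the two locations other than $i$ and $j$, and it is addressed to the team $\{i,j\}$. Suppose that the sum $X$ of all six packets is broadcast. Then
\[
P_{12}=X-(P_{23}+P_{24}+P_{34})-(P_{13}+P_{14}).
\]
Location $1$ knows the first bracket and location $2$ knows the second. Each can apply a linear map to its bracket, and the two results, together with $X$, determine the image of $P_{12}$. The same broadcast serves all six teams in this way.
\end{example}

In the general scheme, the role of a location is played by a \emph{cell}, which is an element of $\Omega=[K]^g$. Thus a cell is a list of $g$ servers, with repetitions allowed. A cell \emph{knows} a quantity if every server in it can compute that quantity. A \emph{team} is a list $\beta=(\beta_1,\dots,\beta_s)\in\Omega^s$ of cells.

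\medskip
\noindent\textbf{Subgraph Allocation:}
Put $\nu=K^{1+wg}|\cC|$ and $n_0=\lfloor n/\nu\rfloor$. Since $|\cC|\le2^{s+w}\le4^r$, we have $\nu\le(4K)^r$. Divide the first $\nu n_0$ vertices into batches
\[
\mathcal B(k,\alpha,C),\qquad k\in[K],\quad\alpha\in\Omega^w,\quad C\in\cC,
\]
of $n_0$ vertices each. Store $\mathcal B(k,\alpha,C)$ at server $k$ and at every server in the cells of $\alpha$. The pair $(k,\alpha)$ ranges over all lists of $1+wg$ servers, so each server stores at most a fraction $(1+wg)/K\le r/K$ of the batches.

The number of remaining vertices is a multiple of $K$ and is less than $\nu$. Store each of them once, spreading them evenly over the servers. Then $|\cM_k|\le rn/K$ for every $k$.

\medskip
\noindent\textbf{Reduce Allocation:}
Assign the outputs to the servers cyclically. Add fewer than $K$ identically zero outputs so that all servers have the same number, and let $m'<m+K$ be the new total.

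\medskip
\noindent\textbf{Stage 1 (creating shares):}
Divide the slices into blocks $\mathcal T(\beta)$, one for each team $\beta$, of $T_1=T/K^{gs}$ slices each. The team $\beta$ will evaluate $\Phi$ on its block.

For $k\in[K]$, $\pi\in\Omega^{s+w}$ and $C\in\cC$, let $P_{k,\pi,C}\in\F^{n_0\times T_1}$ be the \emph{packet} consisting of the symbols $x_j^{(t)}$ with
\[
j\in\mathcal B(k,\pi_{\bar C},C)\qquad\text{and}\qquad t\in\mathcal T(\pi_C).
\]
For fixed $C$, the map $\pi\mapsto(\pi_{\bar C},\pi_C)$ is a bijection onto $\Omega^w\times\Omega^s$. So the packets partition the symbols of the batched vertices. Server $k$ stores every packet with first index $k$. For each $\pi$, it broadcasts
\[
X_{k,\pi}=\sum_{C\in\cC}P_{k,\pi,C}.
\]
The states of the remaining vertices are broadcast uncoded. This stage sends at most $nT/|\cC|+\nu T$ symbols. We call a quantity \emph{public} if these broadcasts determine it.

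\begin{lemma}\label{lem:shares}
Let $\beta$ be a team, $t\in\mathcal T(\beta)$ and $j\in[n]$. Then $x_j^{(t)}$ is a public symbol minus a sum of stored symbols. Each of these stored symbols is known to $\beta_l$ for all but at most $a$ indices $l\in[s]$.
\end{lemma}

\begin{proof}
If $j$ is in no batch, its state is public. Otherwise let $j\in\mathcal B(k,\alpha,C)$, and define $\pi$ by $\pi_C=\beta$ and $\pi_{\bar C}=\alpha$. The symbol $x_j^{(t)}$ is an entry of
\[
P_{k,\pi,C}=X_{k,\pi}-\sum_{C'\in\cC\setminus\{C\}}P_{k,\pi,C'} .
\]
The packet $P_{k,\pi,C'}$ is stored at every cell $\pi_u$ with $u\notin C'$. The cells of $\beta$ are the $\pi_u$ with $u\in C$, and at most $a$ of these positions lie in $C'$.
\end{proof}

\medskip
\noindent\textbf{Stage 2 (computing on shares):}
This stage uses no communication. Let $y_{i,\beta}\in\F^{T_1}$ be the part of the output $y_i$ on the block $\mathcal T(\beta)$.

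\begin{lemma}\label{lem:eval}
For every output $i$ and team $\beta$, there are strings $\zeta_{i,\beta,1},\dots,\zeta_{i,\beta,s}$ of $T_1/h$ symbols each, such that $\beta_l$ knows $\zeta_{i,\beta,l}$ after Stage 1, and $y_{i,\beta}$ is a fixed linear function of the $s$ strings.
\end{lemma}

\begin{proof}
For each $t\in\mathcal T(\beta)$, substitute the expressions of Lemma~\ref{lem:shares} into $\phi_i(x^{(t)})$ and expand. Each term is a public coefficient times a product of at most $\delta$ stored symbols. It is therefore known to $\beta_l$ for at least $s-\delta a=h$ indices $l$. Assign the term to an $h$-subset $H\subseteq[s]$ of such indices, by a rule that does not depend on the values of the states. Collecting terms gives
\[
y_{i,\beta}=\sum_{H\subseteq[s],\,|H|=h}z_H,\qquad z_H\in\F^{T_1},
\]
where $z_H$ is known to $\beta_l$ for every $l\in H$.

Let $\mathbb L$ be the extension of $\F$ of degree $s$. It has at least $s$ elements, so there is an $h\times s$ Vandermonde matrix $V$ over $\mathbb L$ with distinct nodes. Write $V_l$ for its column $l$ and $V_H$ for its invertible submatrix on the columns $H$. Identify $\F^{T_1}$, as an $\F$-vector space, with the matrices over $\mathbb L$ having $h$ rows and $T_1/(hs)$ columns. Index the rows of $V_H^{-1}z_H$ by $H$, and set
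\[
\zeta_{i,\beta,l}=\sum_{H\ni l}\big(V_H^{-1}z_H\big)_l .
\]
This row consists of $T_1/h$ symbols of $\F$, and $\beta_l$ knows it. Finally,
\[
\sum_{l=1}^sV_l\,\zeta_{i,\beta,l}=\sum_HV_HV_H^{-1}z_H=y_{i,\beta}. \qedhere
\]
\end{proof}

\medskip
\noindent\textbf{Stage 3 (delivering the outputs):}
For a server $k$ and a cell $\omega$, let $U(k,\omega)$ be the concatenation of all $\zeta_{i,\beta,l}$ with $i\in\cR_k$ and $\beta_l=\omega$. The cell $\omega$ knows this string, and server $k$ wants it. For each $\omega$ there are exactly $s|\Omega|^{s-1}$ pairs $(\beta,l)$ with $\beta_l=\omega$. So all the strings $U(k,\omega)$ have the same length, which is divisible by $g(g+1)$ because $T_1/h$ is. Their total length is $m'Ts/h$.

Cut each $U(k,\omega)$ into equal segments $U^{u,v}(k,\omega)$, indexed by the ordered pairs of distinct $u,v\in[g+1]$. For every $\tau\in[K]^{g+1}$ and $v\in[g+1]$, server $\tau_v$ broadcasts
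\begin{equation}\label{eq:cdc}
Y_{\tau,v}=\sum_{u\ne v}U^{u,v}(\tau_u,\tau_{-u}).
\end{equation}
It can form this sum because it belongs to the cell $\tau_{-u}$ for every $u\ne v$. For the same reason, server $\tau_u$ knows every term with index different from $u$, and so it recovers the term with index $u$.

The segment $U^{u,v}(k,\omega)$ occurs in exactly one sum, namely $Y_{\tau,v}$ where $\tau$ is obtained by inserting $k$ into $\omega$ at position $u$. Hence every server recovers all the strings that it wants, and Lemma~\ref{lem:eval} gives its outputs. Each sum \eqref{eq:cdc} has $g$ terms, so this stage sends $m'Ts/(hg)$ symbols.

\begin{proof}[Proof of Proposition~\ref{prop:scheme}]
Add the costs of Stages 1 and 3, use $\nu\le(4K)^r$, $m'<m+K$ and $s/(hg)\le r$, and divide by $nT$. This gives \eqref{eq:load}.

If $\Phi$ is linear, each term in the proof of Lemma~\ref{lem:eval} is either public or a constant times one stored symbol. Omit the public terms from the $z_H$, and let the receiving server add them at the end. The messages of Stage 3 then depend only on stored states, so both stages fit into one round.
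\end{proof}

\subsection{Proof of Theorem~\ref{thm:poly}}

For part (a), put $s=2\delta b$, $a=b-1$ and $Q=15\delta$. The fraction of words in $[Q]^s$ that agree with a given word in at least $b$ positions is at most
\[
\binom sbQ^{-b}\le\Big(\frac{es}{bQ}\Big)^b=\Big(\frac{2e}{15}\Big)^b\le e^{-b}.
\]
A greedy choice therefore gives at least $e^b$ words, any two of which agree in at most $a$ positions. Represent a word $(c_1,\dots,c_s)$ by the set $\{(l,c_l):l\in[s]\}\subseteq[s]\times[Q]$. This gives a family $\cC$ as in Proposition~\ref{prop:scheme}, with $w=s(Q-1)\ge s$. We have $1+wg\le sQg=30\delta^2bg\le r$ and $h=s-\delta a\ge s/2$. Now \eqref{eq:load} proves (a).

For part (b), take $s=1$, $a=0$ and $w=g=\lfloor\sqrt{r-1}\rfloor$, and let $\cC$ consist of the $w+1$ singletons. Every map over a finite field is a polynomial, and $h=1$ whatever its degree is. So \eqref{eq:load} proves (b). \hfill$\square$

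\subsection{Proof of Achievability of Theorem~\ref{thm:pr}}

First consider a finite field. Take $\delta=1$ and
\[
h=\Big\lceil\frac{\ln r}{2.8}\Big\rceil,\qquad s=w=6h,\qquad a=5h,\qquad g=\Big\lfloor\frac{r-1}{6h}\Big\rfloor .
\]
Then $s-a=h$ and $1+wg\le r$, and $g\ge1$ for large $r$. Choose $\cC$ greedily among the $6h$-subsets of $[12h]$. If two such sets share more than $5h$ elements, their symmetric difference has size less than $2h$. So each chosen set excludes at most
\[
\sum_{i\le2h}\binom{12h}{i}\le e^{12h\eta}\quad\text{sets, where}\quad \eta=\tfrac16\ln6+\tfrac56\ln\tfrac65<0.451 .
\]
Since $\binom{12h}{6h}\ge2^{12h}/(12h+1)$ and $12(\ln2-0.451)>2.9$, we obtain
\[
|\cC|\ge\frac{e^{2.9h}}{12h+1}\ge r
\]
for large $r$. With $m=n$, the first two terms of \eqref{eq:load} sum to at most $1/r+6/g$. As $r\to\infty$, this is asymptotic to $(36/2.8)(\ln r)/r$. Since $36/2.8<13$, part (a) follows for finite fields. Neither the bound nor $T_0$ depends on the field.

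Now let $W$ be an integer matrix, and let the integer $\Lambda\ge1$ bound $\sum_j|W_{ij}|$ for all $i$. Put $\ell=\lceil T/T_0\rceil$, and write each state as $T_0$ digits in base $2^\ell$:
\[
x_j=\sum_{t=1}^{T_0}2^{\ell(t-1)}x_j^{(t)},\qquad 0\le x_j^{(t)}<2^\ell .
\]
By Bertrand's postulate there is a prime $q$ with $2\Lambda2^\ell<q\le4\Lambda2^\ell$. Run the scheme over $\F_q$, with the digits as slices. Each sum $\sum_jW_{ij}x_j^{(t)}$ has absolute value less than $q/2$, so its residue determines it. The receiving server thus obtains $y_i$ exactly.

An element of $\F_q$ takes at most $T/T_0+\log_2\Lambda+4$ bits. If the scheme over $\F_q$ has load $L$, the integer scheme therefore has load at most
\[
L\Big(1+\frac{T_0(\log_2\Lambda+4)}{T}\Big),
\]
which tends to $L$ as $T\to\infty$. This proves Theorem~\ref{thm:pr}(a). For the PageRank job we may take $\Lambda=n$, so $T\gg T_0\log n$ is enough. \hfill$\square$

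\section{Converse for the Erd\H{o}s--R\'enyi Model}\label{sec:converse}

The converses are cut-set arguments. They apply to graph-dependent allocations because the following property holds for all pairs of vertex sets at once. It is proved in Appendix~\ref{app:rank}.

\begin{lemma}\label{lem:rank}
Fix a field, let $G$ be drawn from $\ER(n,p)$ with $0<p\le1/2$, and put $\kappa=2\sqrt{n/p}$. With probability at least $1-(6e^{-4})^n$, all disjoint sets $I,J\subseteq[n]$ with $|I|=|J|$ satisfy
\[
\operatorname{rank}\,(W_G)_{I,J}\ge|I|-\kappa .
\]
\end{lemma}

We apply the lemma over $\F$, or over $\mathbb Q$ for integer states. Since $np\to\infty$, we have $\kappa=o(n)$. For the rest of this section, fix a graph with this property, a length $T$, an allocation and a Shuffle that sends $c$ symbols. Let $S_j$ be the set of servers that store vertex $j$, and put $r_j=|S_j|$. Then $r_j\ge1$ and $\sum_jr_j\le rn$.

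\subsection{Proof of the Converse of Theorem~\ref{thm:pr}}

\begin{lemma}\label{lem:cut}
For $1\le u\le K-r$, put $\lambda_u=\binom{K-r}{u}\big/\binom Ku$. Every Shuffle for the PageRank job has load at least
\[
\min\Big\{\frac uK,\frac{\lambda_u}2\Big\}-\frac{\kappa+1}n .
\]
\end{lemma}

\begin{proof}
A uniformly random $u$-subset $\cU$ of the servers is disjoint from $S_j$ with probability $\binom{K-r_j}u/\binom Ku$. The function $t\mapsto\binom{K-t}u$ is nonincreasing and convex on $\{0,\dots,K\}$, since its successive decrements $\binom{K-t-1}{u-1}$ are nonnegative and nonincreasing. By Jensen's inequality, there is a choice of $\cU$ for which $J=\{j:S_j\cap\cU=\emptyset\}$ has at least $\lambda_un$ elements. The set $I=\bigcup_{k\in\cU}\cR_k$ has $un/K$ elements.

Let $z=\lfloor n\min\{u/K,\lambda_u/2\}\rfloor$. Choose $z$ elements of $I$, and then $z$ elements of $J$ different from these. By Lemma~\ref{lem:rank}, the corresponding submatrix of $W_G$ contains a nonsingular submatrix $(W_G)_{I',J'}$ of order $\rho\ge z-\kappa$.

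Set the states outside $J'$ to zero, and let those in $J'$ vary. Distinct choices give distinct outputs $(y_i)_{i\in I'}$. The servers in $\cU$ must determine these outputs, and they store only zero states. So distinct choices give distinct sequences of messages. The states in $J'$ consist of $\rho T$ free symbols, and hence $c\ge\rho T$.
\end{proof}

Let $2\le r\le K/2$ and take $u=\lceil K(\ln r)/(4r)\rceil$. Since $(\ln r)/r\le1/e$, we have $u-1<K/10$. As $K\ge4$, this gives $u\le K/2\le K-r$. For $0\le i<u$ we have $r/(K-i)\le10r/(9K)\le5/9$. The inequality $1-v\ge e^{-3v/2}$ holds on $[0,5/9]$, so
\begin{equation}\label{eq:lambda}
\lambda_u=\prod_{i=0}^{u-1}\Big(1-\frac r{K-i}\Big)\ge\exp\Big(-\frac{5ru}{3K}\Big)\ge e^{-5/6}r^{-5/12},
\end{equation}
where we used $ru/K\le(\ln r)/4+1/2$. Moreover, $\ln r\le\frac{12}{7e}r^{7/12}\le2e^{-5/6}r^{7/12}$. Thus both $u/K$ and $\lambda_u/2$ are at least $(\ln r)/(4r)$. Lemma~\ref{lem:cut} gives the first claim of Theorem~\ref{thm:pr}(b).

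For the second claim, take $u=\lceil(1-\varepsilon)K(\ln r)/r\rceil$. If $r$ and $K/r$ are large in terms of $\varepsilon$, then $u/K$ and $r/K$ are small, and every factor of the product in \eqref{eq:lambda} is at least $\exp(-(1+\varepsilon/2)r/K)$. Using $ru/K\le(1-\varepsilon)\ln r+1/2$, we get $\lambda_u\ge e^{-1}r^{-1+\varepsilon/2}$. This is at least $2(\ln r)/r$ for large $r$. Lemma~\ref{lem:cut} now gives load at least $(1-\varepsilon)(\ln r)/r-o(1)$. \hfill$\square$

\medskip
We also verify Remark~\ref{rem:deliver}. Let $Z$ be the set of vertices with no neighbor in $\cR_1$. There are disjoint subsets of $\cR_1$ and $Z$, each of size $\min\{n/K,\lfloor|Z|/2\rfloor\}$, and the submatrix of $W_G$ between them is zero. Lemma~\ref{lem:rank} gives $|Z|=o(n)$. Under the requirement in the remark, server $1$ must learn at least $n-|Z|-rn/K$ states that it does not store. The load is therefore at least $1-r/K-o(1)$.

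\subsection{Proof of Theorem~\ref{thm:edge}}

For $r\ge120$, the upper bound is Theorem~\ref{thm:poly}(a) with $\delta=2$, $g=m=1$ and $b=\lfloor r/120\rfloor$. For smaller $r$, it follows by broadcasting the states.

For the lower bound, we first find a cut with many vertices stored wholly on each side. The number of ordered pairs $(i,j)$ with $S_i\cap S_j\ne\emptyset$ is at most
\[
\sum_k|\cM_k|^2\le r^2n^2/K\le n^2/2 .
\]
So at least $n^2/2$ ordered pairs have $S_i\cap S_j=\emptyset$. The sum of $r_i+r_j$ over all ordered pairs is at most $2rn^2$, so its average over these pairs is at most $4r$.

Put each server into $\cU$ independently with probability $1/2$. The sets $I=\{i:S_i\subseteq\cU\}$ and $J=\{j:S_j\cap\cU=\emptyset\}$ are disjoint. By Jensen's inequality,
\[
\mathbb E\big[|I||J|\big]=\sum_{(i,j):\,S_i\cap S_j=\emptyset}2^{-r_i-r_j}\ge2^{-4r-1}n^2 .
\]
Since $|I|,|J|\le n$, we can fix $\cU$ so that both have size at least $2^{-4r-1}n$. By Lemma~\ref{lem:rank}, there are $I'\subseteq I$ and $J'\subseteq J$ such that $M=(W_G)_{I',J'}$ is nonsingular of order $\rho\ge2^{-4r-1}n-\kappa$.

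Set all states outside $I'\cup J'$ to zero. Write $\xi$ for the states in $I'$ and $\psi$ for those in $J'$, so that $\xi,\psi\in\F^{\rho T}$. Servers in $\cU$ store no part of $\psi$, and the other servers store no part of $\xi$. The sum of the $T$ output symbols has the form
\[
F(\xi,\psi)=B(\xi,\psi)+f_1(\xi)+f_2(\psi),\qquad B(\xi,\psi)=\sum_{t=1}^T(\xi^{(t)})^{\mathsf T}M\psi^{(t)},
\]
and the bilinear form $B$ is nondegenerate.

Let the server that obtains the output broadcast $F$ as one extra symbol. Each message is a function of the earlier messages and of just one of $\xi$ and $\psi$. So the pairs $(\xi,\psi)$ that produce a given sequence of messages form a product set $\mathcal X\times\mathcal Y$, on which $F$ is constant. For $\xi,\xi'\in\mathcal X$ and $\psi,\psi'\in\mathcal Y$, it follows that
\[
B(\xi-\xi',\psi-\psi')=F(\xi,\psi)-F(\xi',\psi)-F(\xi,\psi')+F(\xi',\psi')=0 .
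\]
The spans of $\mathcal X-\mathcal X$ and $\mathcal Y-\mathcal Y$ are thus orthogonal under $B$, and their dimensions sum to at most $\rho T$. Hence $|\mathcal X||\mathcal Y|\le q^{\rho T}$. At most $q^{c+1}$ such product sets cover all $q^{2\rho T}$ pairs, so $c+1\ge\rho T$. The load is therefore at least $2^{-4r-1}-(\kappa+1)/n$. \hfill$\square$

\section{Conclusion and Future Work}

When the graph is known and the vertex states are long, the algebraic form of a graph computation changes the value of redundant storage. Every linear update on a large graph has load $O((\log r)/r)$ per vertex. For $2\le r\le K/2$, this order is optimal for PageRank on the random graphs of Theorem~\ref{thm:pr}(b). For a single polynomial of bounded degree over a finite field, the gain is exponential in $r$.

Several questions remain. We have not determined the leading constant in \eqref{eq:new}, and our bounds on it are $1$ and $13$ when $r$ and $K/r$ are large. We do not know whether the order $r^{-1/2}$ in Theorem~\ref{thm:poly}(b) is necessary for some nonlinear job. For practical use, the main tasks are to shorten the states and to improve the trade-off in Remark~\ref{rem:memory} between communication and knowledge of the graph.

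\appendices

\section{Proof of Lemma~\ref{lem:rank}}\label{app:rank}

We use a standard observation of Odlyzko \cite{odlyzko}. A subspace of codimension $k$ in a coordinate space has $k$ coordinates that are determined by the others. So a vector of independent Bernoulli$(p)$ entries, with $p\le1/2$, lies in that subspace with probability at most $(1-p)^k$.

Fix disjoint sets $I,J$ of equal size. The entries of $(W_G)_{I,J}$ are independent. Reveal its rows in order. Call a row \emph{bad} if the preceding rows span a subspace of codimension at least $\kappa$ and the row lies in that subspace. Conditionally on the preceding rows, each row is bad with probability at most $e^{-p\kappa}$.

If the rank is less than $|I|-\kappa$, then all these subspaces have codimension greater than $\kappa$, and more than $\kappa$ rows fail to increase the rank. So at least $\lceil\kappa\rceil$ rows are bad. A fixed set of $\lceil\kappa\rceil$ rows consists of bad rows with probability at most $e^{-p\kappa^2}=e^{-4n}$. There are at most $2^n$ such sets and at most $3^n$ pairs $(I,J)$. The union bound proves the lemma. \hfill$\square$

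\section{Proof of Corollary~\ref{cor:mr}}\label{app:mr}

Choose $r\ge2$ with $2/\lfloor\sqrt{r-1}\rfloor\le\varepsilon/2$, and then $K$ with $r/K\le\varepsilon$. Let $T$ be the length $T_0$ of Theorem~\ref{thm:poly}(b). For all large $n$ divisible by $K$, every job $f:\F_2^n\to\F_2^n$ has a Shuffle of at most $\varepsilon nT$ bits. Some sequence of messages is therefore produced by at least $2^{nT-\varepsilon nT}$ inputs. On this set of inputs, each output $y_i$ is a function of the states stored at its server, and there are at most $rn/K\le\varepsilon n$ of them. Hence $f^{\otimes T}$ is not $(\varepsilon nT,\varepsilon n)$-block-rigid.

By \cite[Proposition~8]{mr}, an $(n/8,n/8)$-rigid function $f:\F_2^n\to\F_2^n$ exists for every large $n$. If the conjecture held with a constant $c$, which we may take to be at most $1$, then $f^{\otimes T}$ would be $(cnT/8,cn/8)$-block-rigid for every $T$. Taking $\varepsilon=c/8$ gives a contradiction. \hfill$\square$

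\end{document}
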